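\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle_n}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{An elementary proof of convergence rates for penalized regression
under misspecified total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A total variation penalty may ask for more smoothness than the regression function has. \citet{BS} showed that a penalty of order $k$, applied to a function of order $\ell<k$, gives squared error $O_p\{n^{-2k(2\ell-1)/(4k\ell-1)}\}$. Their proof draws on metric entropy, empirical process theory, higher-order kernels and an approximation theorem of Birman and Solomjak. We give a short proof that needs none of these. Its tools are Taylor's formula, the Cauchy--Schwarz inequality and one fourth moment calculation. The bound holds in expectation at every sample size, and for all errors with bounded fourth moments.
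\end{abstract}

\section{Introduction}

Consider the problem of recovering a function $f^*$ from observations
\begin{align}\label{model}
y_i=f^*(x_i)+\epsilon_i,\qquad i=1,\dots,n,
\end{align}
taken at equally spaced points of $[0,1]$, with independent mean zero errors $\epsilon_i$. Write $\ip{u}{v}=n^{-1}\sum_i u_iv_i$ and $\norm{u}_n^2=\ip{u}{u}$, where a function stands for its vector of values at the $x_i$. We study the penalized estimator
\begin{align}\label{fhat}
\hat f\in\arg\min_{f\in\F_k}\ \frac12\norm{y-f}_n^2+\lambda P_k(f),\qquad \lambda>0.
\end{align}
The penalty is the total variation of order $k$,
\begin{align*}
P_k(f)=\sup_{t_0<\dots<t_M}\sum_{r=1}^{M}\big|f^{(k-1)}(t_r)-f^{(k-1)}(t_{r-1})\big|,
\end{align*}
and $\F_k$ consists of the functions on $[-1,1]$ with $k-1$ weak derivatives and $P_k(f)<\infty$.

For $f^*\in\F_k$, the squared error of a suitably tuned $\hat f$ is of order $n^{-2k/(2k+1)}$ \citep{MvdG}. \citet{SS} took up the misspecified case, in which $f^*$ belongs only to $\F_\ell$ for some $\ell<k$. \citet{BS} improved their rate for $\ell>1$, obtaining for every $\ell<k$ the rate
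\begin{align*}
\rho_n=n^{-2k(2\ell-1)/(4k\ell-1)}.
\end{align*}

That proof has a stochastic part and an approximation part. The first combines an entropy bound for total variation balls with an empirical process inequality that rests on chaining \citep[Lemma 8.4]{vdG}. The related oracle inequalities of \citet{ST} also rely on entropy. The second part replaces $f^*$ by a piecewise polynomial using a theorem of \citet{BiSo}, checks that the variation has not grown, and convolves with a higher-order kernel. For trend filtering, the discrete version of \eqref{fhat}, \citet{OvdG} avoid entropy by a projection argument, but lose a logarithmic factor. \citet{MH} treat oversmoothing penalties under deterministic and white noise, by means of interpolation spaces.

Here we prove the theorem of \citet{BS} from first principles, for all $k>\ell\ge1$, with their tuning parameter and with no logarithmic loss. Table \ref{tab} sets the two arguments side by side. Their main text specifies only the mean and variance of the errors, but their proof takes the errors to be Gaussian (see Lemma A.4 of their supplement). We need only bounded fourth moments. Some condition of this kind is unavoidable, since the rate can fail under finite variance alone (Proposition \ref{prop}).

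\begin{table}[htbp]
\centering\small
\caption{What is used, and what is obtained, in the two proofs of the rate $\rho_n$.}\label{tab}
\begin{tabular}{l|l|l}
\hline
 & \citet{BS} & Theorem \ref{main}\\
\hline\hline
Noise term & entropy bound and chaining & thresholding in an orthonormal basis\\
Representation of $f^*$ & Birman--Solomjak approximation & Taylor's formula\\
Smoothing & convolution with a higher-order kernel & multiplication by a cutoff\\
Errors & Gaussian or sub-Gaussian & bounded fourth moments\\
Conclusion & in probability & in expectation, for every $n$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{prelim}

Throughout, $k>\ell\ge1$ are integers, so that $k\ge2$. The notation $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $k$ and $\ell$. We assume that $E\epsilon_i^4\le\kappa^4$ for all $i$. Of the design we use only that $x_{i+1}-x_i\ge1/(2n)$, which holds for each of the usual equally spaced grids. In particular,
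\begin{align}\label{count}
\text{an interval of length $w$ contains at most $2nw+1$ design points.}
\end{align}
For $f\in\F_r$ with $r\ge2$, we take $f$ to be continuous, and $f^{(r-1)}$ to be right-continuous with no jump at $1$. Then $P_r$ is a seminorm. We write $P_r(f;I)$ for the variation of $f^{(r-1)}$ over an interval $I$. Any minimizer may be used in \eqref{fhat}, since by convexity they all have the same fitted values.

Like \citet{SS}, we compare $\hat f$ with a function $g\in\F_k$ that is close to $f^*$. The comparison is deterministic once the noise has been bounded in the following linear form.

\begin{lemma}[Oracle Inequality]\label{oracle}
Suppose that $R\ge0$ satisfies
\begin{align}\label{linear}
\ip{\epsilon}{h}\le\lambda P_k(h)+R\norm{h}_n\qquad\text{for all }h\in\F_k.
\end{align}
Then every $g\in\F_k$ satisfies
$\norm{\hat f-f^*}_n^2\lesssim\norm{f^*-g}_n^2+\lambda P_k(g)+R^2$.
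\end{lemma}

Two tasks remain: to find a good $g$, and to find a small $R$.

\section{Convergence rates using a cutoff and a dyadic basis}

We begin with $g$. Let $f^*\in\F_\ell$, $V=P_\ell(f^*)$ and $T(u)=u^{\ell-1}1(u\ge0)$, with $0^0=1$. At every design point $x$,
\begin{align}\label{taylor}
f^*(x)=p(x)+\int T(x-t)\,d\mu(t),
\end{align}
where $p$ is a polynomial of degree less than $\ell$ and $\mu$ is a signed measure on $[-1,1]$ with $\int d|\mu|\le V$. For $\ell\ge2$, this is Taylor's formula at $-1$, with $d\mu=df^{*(\ell-1)}/(\ell-1)!$. For $\ell=1$, take $p=f^*(x_1)$ and give mass $f^*(x_i)-f^*(x_{i-1})$ to $x_i$ for each $i\ge2$.

\citet{BS} observed that a good approximation should change each truncated power only near its knot, and they achieved this through the vanishing moments of a kernel. A cutoff does it directly. Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and set
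\begin{align*}
T_\delta(u)=u^{\ell-1}\chi(u/\delta),\qquad
f_\delta(x)=p(x)+\int T_\delta(x-t)\,d\mu(t).
\end{align*}

\begin{lemma}[Bounds for the Approximating Function]\label{approx}
If $\delta\ge1/n$, then $f_\delta\in\F_k$,
\begin{align*}
\norm{f^*-f_\delta}_n^2\le3V^2\delta^{2\ell-1}
\qquad\text{and}\qquad
P_k(f_\delta)\lesssim V\delta^{\ell-k}.
\end{align*}
\end{lemma}

To find $R$, we expand the noise in an orthonormal basis of piecewise polynomials on dyadic intervals. The penalty pays for the small coefficients at scales finer than $1/m$. All other coefficients go into $R$. Because a few large coefficients are tolerated, we never take a maximum or a union bound, and so no logarithm appears.

\begin{lemma}[Bound for the Noise Term]\label{noise}
For any $\lambda>0$ and $m\ge1$, there is a random variable $R\ge0$ that satisfies \eqref{linear} and
\begin{align*}
ER^2\lesssim\frac mn\left(\kappa^2+\frac{\kappa^4}{n\lambda^2m^{2k-1}}\right).
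\end{align*}
\end{lemma}

The ingredients of this lemma have precedents. The basis is that of \citet{ABCR}. The decay of the coefficients of a function of bounded variation, and the use of level-dependent thresholds, are familiar from wavelet shrinkage \citep{DJ}. Splitting off a piecewise polynomial projection of the noise is the device of \citet{OvdG}. For white noise, \citet{WSH} obtain bounds of a similar type from Besov space duality and interpolation. Our contribution is to put these ideas in a finite-dimensional form that needs no outside theory.

The three lemmas give the rate.

\begin{theorem}[Convergence Rate under Misspecification]\label{main}
Let $k>\ell\ge1$, $f^*\in\F_\ell$ and $V=P_\ell(f^*)$. Let the errors in \eqref{model} be independent, with $E\epsilon_i=0$ and $E\epsilon_i^4\le\kappa^4$. For any $c>0$, define $\hat f$ by \eqref{fhat} with
\begin{align*}
\lambda=c\,n^{-2k(k+\ell-1)/(4k\ell-1)}.
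\end{align*}
Then, for every $n$,
\begin{align*}
E\norm{\hat f-f^*}_n^2\lesssim\big(V^2+cV+\kappa^2+\kappa^4/c^2\big)\,
n^{-\frac{2k(2\ell-1)}{4k\ell-1}}.
\end{align*}
In particular, $\norm{\hat f-f^*}_n^2=O_p(\rho_n)$.
\end{theorem}

Theorem 2 of \citet{BS} is the case $c=(CV)^{(1-2k)/(1+2k)}$, with $C$ their constant.

Heavy tails are known to slow down least squares estimators \citep{HW}. The next result confirms that the moment condition cannot simply be dropped here. It plays no part in the proof of Theorem \ref{main}.

\begin{proposition}[Finite Variance Is Not Enough]\label{prop}
For each $k>\ell\ge1$, there are independent, identically distributed, symmetric errors with finite variance such that, for all $f^*\in\F_\ell$ and $c>0$, the estimator of Theorem \ref{main} does not satisfy $\norm{\hat f-f^*}_n^2=O_p(\rho_n)$.
\end{proposition}

Appendices \ref{app:oracle}--\ref{app:main} contain the whole proof of Theorem \ref{main}, and Appendix \ref{app:tails} proves Proposition \ref{prop}.

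\appendix

\section{Proof of the Oracle Inequality}\label{app:oracle}

\begin{proof}[Proof of Lemma \ref{oracle}]
Put $h=\hat f-g$ and $A=\norm{f^*-g}_n$. The objective in \eqref{fhat} is no larger at $\hat f$ than at $g$. Expanding the square, and then using \eqref{linear} and $P_k(h)\le P_k(\hat f)+P_k(g)$, we get
\begin{align*}
\tfrac12\norm{h}_n^2
\le\ip{f^*-g+\epsilon}{h}+\lambda P_k(g)-\lambda P_k(\hat f)
\le(A+R)\norm{h}_n+2\lambda P_k(g).
\end{align*}
Since $(A+R)\norm{h}_n\le(A+R)^2+\norm{h}_n^2/4$, it follows that $\norm{h}_n^2\le4(A+R)^2+8\lambda P_k(g)$. Finally, $\norm{\hat f-f^*}_n\le\norm{h}_n+A$.
\end{proof}

\section{A Basis of Piecewise Polynomials}\label{app:basis}

We construct the basis of \citet{ABCR}, along with the one estimate that we need from it.

\begin{lemma}[Dyadic Basis]\label{basis}
Let $J\ge0$ be an integer. There is a basis of $\mathbb R^n$, orthonormal for $\ip{\cdot}{\cdot}$, that splits into sets $\Phi,\Psi_J,\Psi_{J+1},\dots$ with $|\Phi|\le k2^J$, $|\Psi_j|\le2k\,2^j$ and
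\begin{align}\label{decay}
\sum_{\psi\in\Psi_j}|\ip{h}{\psi}|\le4k\,2^{-j(k-1/2)}P_k(h)
\qquad\text{for all }h\in\F_k,\ j\ge J.
\end{align}
\end{lemma}

\begin{proof}
At level $j$, partition $[0,1]$ into $2^j$ intervals of equal length, each containing its left endpoint. For such an interval $I$, let $U_I\subset\mathbb R^n$ be the space of vectors $q1_I$, with $q$ a polynomial of degree less than $k$. If $I'$ and $I''$ are the halves of $I$, then $U_I\subset U_{I'}\oplus U_{I''}$. Let $W_I$ be the orthogonal complement of $U_I$ in this sum, so that $\dim W_I\le2k$.

At a fine enough level, no interval contains two design points, and the $U_I$ span $\mathbb R^n$. Hence $\mathbb R^n$ is the orthogonal sum of the $U_I$ of level $J$ and the $W_I$ of levels $j\ge J$. Choose an orthonormal basis of each summand. Let $\Phi$ collect the vectors from the $U_I$, and $\Psi_j$ those from the $W_I$ of level $j$.

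Let $\psi\in W_I$ be a basis vector. As $W_I\ne\{0\}$, the interval $I$ contains at least two design points. Thus $|I|\ge1/(2n)$, and by \eqref{count} it contains at most $4n|I|$ of them. Let $q$ be the Taylor polynomial of $h$ of degree $k-1$ at the left endpoint of $I$. On $I$ we have $|(h-q)^{(k-1)}|\le P_k(h;I)$, and integrating $k-1$ times gives $|h-q|\le|I|^{k-1}P_k(h;I)$. Because $\psi$ vanishes outside $I$ and is orthogonal to $q1_I$,
\begin{align*}
|\ip{h}{\psi}|=|\ip{(h-q)1_I}{\psi}|\le\norm{(h-q)1_I}_n\le2|I|^{k-1/2}P_k(h;I).
\end{align*}
The variations $P_k(h;I)$ over the intervals of one level add up to at most $P_k(h)$. Summing therefore gives \eqref{decay}.
\end{proof}

\section{Proofs of the Main Results}\label{app:main}

\begin{proof}[Proof of Lemma \ref{approx}]
We have $|T-T_\delta|\le\delta^{\ell-1}1_{[0,\delta]}$. By \eqref{count}, an interval of length $\delta$ contains at most $3n\delta$ design points. So \eqref{taylor} and the triangle inequality give
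\begin{align*}
\norm{f^*-f_\delta}_n\le\int\norm{(T-T_\delta)(\cdot-t)}_n\,d|\mu|(t)\le V\delta^{\ell-1}(3\delta)^{1/2}.
\end{align*}
Next, $T_\delta(u)=\delta^{\ell-1}T_1(u/\delta)$ is smooth, and $T_1^{(k)}$ vanishes outside $[0,1]$. Differentiating under the integral,
\begin{align*}
P_k(f_\delta)=\int_{-1}^1|f_\delta^{(k)}|\le V\int_{\mathbb R}|T_\delta^{(k)}|
=V\delta^{\ell-k}\int_0^1|T_1^{(k)}|.
\end{align*}
The last integral is a constant that depends only on $k$ and $\ell$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{noise}]
Rounding $m$ to a power of two changes the bound only by a constant factor, so let $m=2^J$. Take the basis of Lemma \ref{basis}, and define
\begin{align*}
z_\psi=\ip{\epsilon}{\psi},\qquad
\tau_j=\frac{\lambda m^{k-3/2}\,2^j}{16k},\qquad
R^2=\sum_{\psi\in\Phi}z_\psi^2+\sum_{j\ge J}\sum_{\psi\in\Psi_j}z_\psi^2\,1(|z_\psi|>\tau_j).
\end{align*}
Expand $\ip{\epsilon}{h}=\sum_\psi z_\psi\ip{h}{\psi}$. By Cauchy--Schwarz, the terms counted in $R^2$ contribute at most $R\norm{h}_n$. By \eqref{decay}, the others contribute at most
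\begin{align*}
\sum_{j\ge J}\tau_j\,4k\,2^{-j(k-1/2)}P_k(h)
=\frac{\lambda P_k(h)}{4}\sum_{r\ge0}2^{-r(k-3/2)}\le\lambda P_k(h),
\end{align*}
since $k\ge2$ and $\sum_{r\ge0}2^{-r/2}<4$. This proves \eqref{linear}.

Each $z_\psi$ has the form $\sum_ia_i\epsilon_i$ with $\sum_ia_i^2=1/n$. The errors are independent and centered, so $Ez_\psi^2\le\kappa^2/n$ and
\begin{align*}
Ez_\psi^4=\sum_ia_i^4E\epsilon_i^4+3\sum_{i\ne i'}a_i^2a_{i'}^2\,E\epsilon_i^2\,E\epsilon_{i'}^2\le3\kappa^4/n^2.
\end{align*}
Using $z^21(|z|>\tau)\le z^4/\tau^2$ and $\sum_{j\ge J}2^{-j}=2/m$, we obtain
\begin{align*}
ER^2\le\frac{km\kappa^2}{n}+\sum_{j\ge J}2k\,2^j\,\frac{3\kappa^4}{n^2\tau_j^2}
\lesssim\frac{m\kappa^2}{n}+\frac{\kappa^4}{n^2\lambda^2m^{2k-2}},
\end{align*}
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\delta=n^{-2k/(4k\ell-1)}\ge1/n$ and $m=n\delta^{2\ell-1}=n^{(2k-1)/(4k\ell-1)}\ge1$. Then $\lambda=c\,\delta^{k+\ell-1}$, and
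\begin{align}\label{balance}
\delta^{2\ell-1}=m/n=\rho_n,\qquad
\lambda\delta^{\ell-k}=c\rho_n,\qquad
n\lambda^2m^{2k-1}=c^2n^{2k}\delta^{4k\ell-1}=c^2.
\end{align}
Apply Lemma \ref{oracle} with $g=f_\delta$ and with $R$ from Lemma \ref{noise}. By Lemmas \ref{approx} and \ref{noise} and \eqref{balance},
\begin{align*}
E\norm{\hat f-f^*}_n^2\lesssim V^2\delta^{2\ell-1}+\lambda V\delta^{\ell-k}+ER^2
\lesssim(V^2+cV+\kappa^2+\kappa^4/c^2)\rho_n.
\end{align*}
Markov's inequality gives the statement in probability.
\end{proof}

\section{Errors with Only a Finite Variance}\label{app:tails}

The obstruction is that $\hat f$ has to follow the largest error.

\begin{proof}[Proof of Proposition \ref{prop}]
Let $\eta=1/\{4(4k\ell-1)\}$, and define $s>2$ by $1/s=1/2-\eta$. Take independent symmetric errors with $\Pr(|\epsilon_i|>t)=t^{-s}$ for $t\ge1$. Their variance is finite. Put $a=n^{-1/2-\eta}$, and let $i^*$ be the index of the largest $|\epsilon_i|$. Then
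\begin{align*}
\Pr(|\epsilon_{i^*}|/n>a)=1-(1-1/n)^n>1/2.
\end{align*}

Fix a smooth $b:\mathbb R\to[0,1]$ supported in $[-1/2,1/2]$, with $b(0)=1$, and let $B=\int|b^{(k)}|$. Define
\begin{align*}
w=(2B\lambda/a)^{1/(k-1)},\qquad \phi(x)=b\{(x-x_{i^*})/w\}.
\end{align*}
Then $\lambda P_k(\phi)\le\lambda Bw^{1-k}=a/2$, and $\norm{\phi}_n^2\le2w+1/n$ by \eqref{count}.

Condition on all the $|\epsilon_i|$ and on every sign except that of $\epsilon_{i^*}$. At least one of the two equally likely values of the remaining sign gives $|\ip{\epsilon}{\phi}|\ge|\epsilon_{i^*}|/n$. Hence $|\ip{\epsilon}{\phi}|\ge a$ with probability at least $1/4$.

Comparing $\hat f$ with $\hat f\pm t\phi$ in \eqref{fhat} and letting $t\downarrow0$ shows that $|\ip{y-\hat f}{\phi}|\le\lambda P_k(\phi)\le a/2$. So with probability at least $1/4$ we have $|\ip{\hat f-f^*}{\phi}|\ge a/2$. On that event, Cauchy--Schwarz gives, with $m$ as in \eqref{balance},
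\begin{align}\label{lower}
\frac{\norm{\hat f-f^*}_n^2}{\rho_n}\ge\frac{a^2}{4\rho_n(2w+1/n)}=\frac{n^{-2\eta}}{4(2mw+\rho_n)}.
\end{align}
By \eqref{balance}, $\lambda=c\,n^{-1/2}m^{1/2-k}$. Since $m=n^{4(2k-1)\eta}$,
\begin{align*}
(mw)^{k-1}=2Bc\,n^{\eta}m^{-1/2}=2Bc\,n^{-(4k-3)\eta},
\end{align*}
and so $mw=O(n^{-4\eta})$. Also $\rho_n\le n^{-4\eta}$. The right side of \eqref{lower} is therefore at least a positive constant times $n^{2\eta}$, which tends to infinity.
\end{proof}

\end{document}
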